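\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbf{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\NL}{\mathcal{N}}
\DeclareMathOperator{\Var}{\mathbf{Var}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\sgn}{sgn}
\begin{document}

\title{Dynamical Isometry and Linearity\\ of Deep Neural Networks:\\ Rigidity and its Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A network is dynamically isometric if the singular values of its input-output Jacobian concentrate near 1. We ask whether such a network can be nonlinear. For white Gaussian data we prove that the mean square distance per coordinate from any injective Lipschitz map of $\R^n$ to the affine maps is at most $\int(\lambda-1-\log\lambda)\,\overline\nu(d\lambda)$, where $\overline\nu$ is the mean distribution of the squared singular values. The bound is sharp and applies to invertible networks of any width and depth, trained or not. For Gaussian data with a general bounded covariance we find a transition. Let the fraction of covariance eigenvalues below $\lambda$ behave as $\lambda^\alpha$. Then dynamical isometry forces an injective map to be linear in the limit of infinite width if $\alpha>1/2$, and does not if $\alpha<1/2$. The critical exponent is that of the hard edge of the Marchenko--Pastur law.
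\end{abstract}

\section{Introduction}

A feedforward network of width $n$ and depth $L$ is the map $F:x^0\mapsto x^L$ of $\R^n$ given by the recurrence
\begin{equation}\label{rec}
x^l=\varphi(W^lx^{l-1}+b^l),\qquad l=1,\dots,L,
\end{equation}
with $n\times n$ weights $W^l$, biases $b^l$ and a function $\varphi$ applied to each component. Its Jacobian is $J=D^LW^L\cdots D^1W^1$, where $D^l$ is the diagonal matrix of the values of $\varphi'$ in layer $l$. The propagation of gradients is governed by the eigenvalues $\lambda_1,\dots,\lambda_n$ of $M=JJ^T$. We denote by $\nu_M$ their Normalized Counting Measure (NCM), which gives mass $1/n$ to each eigenvalue. One speaks of \emph{dynamical isometry} when the spectrum concentrates near 1. This property can greatly speed up training \cite{Saxe,PSG17}.

For Haar orthogonal weights and Gaussian biases, Pennington, Schoenholz and Ganguli \cite{PSG18} found that
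\begin{equation}\label{free}
\lim_{n\to\infty}\nu_M=\nu_{K^L}\boxtimes\cdots\boxtimes\nu_{K^1},
\end{equation}
where $\nu_{K^l}$ is the limiting NCM of $(D^l)^2$. The formula was proved by Pastur \cite{Pa}, whose paper is our starting point, and by Collins and Hayase \cite{CH}. It shows that an untrained network approaches isometry when $\varphi'$ is almost constant on most pre-activations, that is, when every layer is almost linear. It does not tell us whether this loss of nonlinearity is peculiar to random weights. Nor does it cover trained weights, although isometry is also imposed during training \cite{ALG,RMN}. We therefore ask: \emph{can any choice of weights make a network both dynamically isometric and nonlinear?}

We answer the question for injective maps, which include all networks \eqref{rec} with invertible weights and a strictly increasing $\varphi$. Let $X$ be a random input and $\overline\nu=\E\,\nu_{M(X)}$. We measure the failure of isometry and the nonlinearity by
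\begin{equation}\label{def}
\delta(F)=\int(\lambda-1-\log\lambda)\,\overline\nu(d\lambda),\qquad
\NL(F)=\frac1n\min_{A,c}\E|F(X)-AX-c|^2,
\end{equation}
the minimum being over all affine maps. Note that $\delta\to0$ exactly when the arithmetic and geometric means of $\overline\nu$ both tend to 1. Our results are as follows.

\smallskip
(i) If $X$ is standard Gaussian, then $\NL(F)\le\delta(F)$, and the constant 1 is optimal. A similar bound holds for all data with a Poincar\'e inequality after the addition of Gaussian noise (Theorem \ref{t:main}).

\smallskip
(ii) If $X$ is Gaussian with bounded covariance $\Sigma$ and $\nu_\Sigma([0,\lambda])$ is of order $\lambda^\alpha$, then $\delta\to0$ implies $\NL\to0$, uniformly in $n$, for $\alpha>1/2$. The implication fails for $\alpha<1/2$ (Theorem \ref{t:thr}).

\smallskip
The closest result for networks known to us is due to Anil, Lucas and Grosse \cite[Theorem 1]{ALG}: a scalar network with $\|W^l\|\le1$, a monotone 1-Lipschitz activation and a gradient of norm exactly 1 is linear. This statement is not stable, since such networks with the ReLU activation approximate all 1-Lipschitz maps \cite{Go,MFS}. Philipp, Song and Carbonell \cite{PSC} compared the quadratic and geometric means of singular values, in connection with entropy, to explain exploding gradients.

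In analysis, bounds of type (i) are called geometric rigidity estimates. The uniform estimates of John \cite{Jo} and Kalton \cite{Ka} require every singular value to be near 1 at every point, which an NCM cannot detect. The $L^2$ estimate of Friesecke, James and M\"uller \cite{FJM} bounds the variance of $J$ by the mean of $\mathrm{dist}^2(J,SO(n))$, but its constant must grow with $n$. Indeed, for $F(x)=(|x_1|,\dots,|x_n|)$ on a centred ball the first quantity is $n$ and the second is at most 4. The linearization of (i) is the Gaussian Poincar\'e--Korn inequality, see \cite{CDHMM}. To our knowledge neither (i) nor the transition (ii) has appeared before.

The proof of (i) is short. It plays a volume inequality against a spectral gap, an idea related to those used for balls and spheres in \cite{Ko,Ka,LZ}. Most of the paper concerns (ii). Its rigid half combines (i) on a small scale with the noncommutative Khintchine inequality and a quadratic commutator identity of the kind used in \cite{CET,CDS}. Its flexible half is an iteration over scales in the spirit of Nash \cite{Na}. We fold the space and store the signs lost by the folds in directions of small variance. The storage requires new folds, whose signs are stored in still thinner directions. All the signs are then read off by successive error reduction, as in the codes of Spielman \cite{Sp}.

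Section 2 states the two theorems and derives them from the auxiliary results proved in Section 3.

\section{Main Results and their Proofs}

We write $|\cdot|$ and $\langle\cdot,\cdot\rangle$ for the Euclidean (Hilbert--Schmidt) norm and scalar product of vectors, matrices and tensors, $\|\cdot\|$ for the operator norm, and $\Var Z=\E|Z-\E Z|^2$. The map $F:\R^n\to\R^n$ is always Lipschitz, so that $J=\nabla F$ exists almost everywhere. Its Lipschitz constant enters none of our bounds. Put
\[
\Lambda(A)=|A|^2-n-2\log|\det A|,\qquad\text{so that}\qquad \delta(F)=n^{-1}\E\Lambda(J(X)).
\]
We may assume $\delta=\delta(F)<\infty$. Since $\lambda-1-\log\lambda\ge(\sqrt\lambda-1)^2$, the orthogonal matrix $U=J(J^TJ)^{-1/2}$ satisfies
\begin{equation}\label{polar}
\E|J-U|^2\le n\delta .
\end{equation}

\begin{theorem}\label{t:main}
Let $X=X^0+\sigma\xi$, where $\sigma>0$, $\xi$ is standard Gaussian in $\R^n$, and $X^0$ is independent of $\xi$ and satisfies
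\begin{equation}\label{poin}
\Var h(X^0)\le\kappa\sigma^2\,\E|\nabla h(X^0)|^2
\end{equation}
for all smooth Lipschitz $h$. Then for every injective $F$
\begin{equation}\label{main}
n^{-1}\Var J(X)\le2(1+\kappa)\,\delta(F),\qquad
\NL(F)\le\sigma^2(1+2\kappa+2\kappa^2)\,\delta(F),
\end{equation}
and there is a non-random orthogonal matrix $O$ with
\begin{equation}\label{fjm}
n^{-1}\E|J(X)-O|^2\le8(1+\kappa)\,\delta(F).
\end{equation}
Suppose that $X^0$ is non-random, so that $\kappa=0$. Then both constants in \eqref{main} are optimal for every $n\ge2$. Moreover, for each $k\ge1$ there is a polynomial map $P_k$ of degree at most $k$ such that
\begin{equation}\label{chi}
\frac{\E|F(X)-P_k(X)|^2}{\Var F(X)}\le\frac{\chi(\overline\nu)-1}{k},\qquad
\chi(\nu):=\frac{\int\lambda\,\nu(d\lambda)}{\exp\int\log\lambda\,\nu(d\lambda)} .
\end{equation}
\end{theorem}

\begin{remark}\label{r:main}
(i) In the model of \cite{Pa} the noise $\sigma\xi$ is already present: it is $(W^1)^Tb^1$, where $b^1$ is the first Gaussian bias. The theorem holds for every value of the other parameters. Both means in \eqref{chi} are multiplicative under $\boxtimes$, so the limit law \eqref{free} has $\chi=\prod_l\chi(\nu_{K^l})$.

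(ii) For standard Gaussian data and any target, the root mean square error per coordinate of $F$ is at least that of linear regression minus $\sqrt\delta$. The bound is an average over coordinates. It does not prevent $o(n)$ of the outputs from being nonlinear.

(iii) Injectivity is used only in \eqref{area} below. For a general $F$, let $q:\R^n\to(0,1]$ be measurable with $\sum_{x\in F^{-1}(y)}q(x)\le1$ for all $y$. Then \eqref{area} holds with the factor $q$ in the integrand. Hence \eqref{main}, \eqref{fjm} and Theorem \ref{t:thr} (i) hold with $\delta$ replaced by $\delta+2n^{-1}\E\log(1/q(X))$. The infimum of $\E\log(1/q(X))$ is the conditional entropy of $X$ given $F(X)$. Thus a nonlinear network must either spread its spectrum or lose information.

(iv) The logarithm in \eqref{def} is needed. Apply Lemma \ref{l:lift} to $\Phi(z)=(|z_1|,\dots,|z_{n-1}|)$ with $\tau=1/2$ and $r=n^{-3}$, and let $X$ be standard Gaussian. We obtain injective maps with Lipschitz constants $1+o(1)$ and with $\NL\ge1-2/\pi-o(1)$. With probability tending to 1, all their singular values but one are $1+o(1)$. So convergence of all the moments of $\overline\nu$ to 1 does not imply linearity.
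\end{remark}

\begin{proof}[Proof of Theorem \ref{t:main}]
Let $f(y)=\E_\xi F(y+\sigma\xi)$ and $w(y)=\E_\xi\Lambda(J(y+\sigma\xi))$, so that $\E w(X^0)=n\delta$. Lemma \ref{l:gauss}, applied to $G(\xi)=\sigma^{-1}F(y+\sigma\xi)$, gives \eqref{chi} and
\begin{gather}
\E_\xi|J(y+\sigma\xi)-\nabla f(y)|^2\le2w(y),\label{loc1}\\
\E_\xi|F(y+\sigma\xi)-f(y)-\sigma\nabla f(y)\xi|^2\le\sigma^2w(y).\label{loc2}
\end{gather}
Since $\partial_k\nabla f(y)=\sigma^{-1}\E_\xi\{\xi_kJ(y+\sigma\xi)\}$, Bessel's inequality and \eqref{loc1} give $|\nabla^2f|^2\le2w/\sigma^2$. By \eqref{poin},
\[
\Var\nabla f(X^0)\le2\kappa n\delta .
\]
Adding the mean of \eqref{loc1}, we obtain the first bound in \eqref{main}.

Let $A=\E J$. Given $X^0$, split $F(X)-AX$ into its constant, linear and remaining parts in $\xi$. They are orthogonal, so \eqref{loc2} and \eqref{poin} give
\begin{align*}
\Var(F(X)-AX)&\le\Var(f(X^0)-AX^0)+\sigma^2\Var\nabla f(X^0)+\sigma^2n\delta\\
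&\le\sigma^2(\kappa+1)\,2\kappa n\delta+\sigma^2n\delta .
\end{align*}
This is the second bound. If $O$ is an orthogonal matrix nearest to $A$, then $|A-O|^2\le\E|A-U|^2\le2\Var J+2n\delta$ by \eqref{polar}. Since $\E|J-O|^2=\Var J+|A-O|^2$, we get \eqref{fjm}.

For optimality we may take $X=\xi$. Let $u(x)=(-x_1x_2,\,x_1^2-1,\,0,\dots,0)$. This map is orthogonal to all affine maps, and
\[
\E|u|^2=3,\qquad\Var\nabla u=6,\qquad\E\{|\nabla u|^2+\Tr(\nabla u)^2\}=3 .
\]
Also $\Lambda(1+tB)=t^2(|B|^2+\Tr B^2)+O(t^3)$. Let $\psi$ be smooth, compactly supported and equal to 1 near the origin. Then $F(x)=x+t\psi(x/R)u(x)$ is injective for small $t$. As $t\to0$ and then $R\to\infty$, we get $\NL/\delta\to1$ and $\Var J/(n\delta)\to2$.
\end{proof}

For a Gaussian vector with covariance $\Sigma$ one can take $1+\kappa$ to be the condition number of $\Sigma$. The bounds thus degenerate when the spectrum of $\Sigma$ reaches zero. The next theorem describes this case.

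\begin{theorem}\label{t:thr}
Let $X$ be a centred Gaussian vector in $\R^n$ with covariance $\Sigma_n$, where $0<\Sigma_n\le1$.

(i) Let $\alpha\in(1/2,1)$ and $0<\theta<(2\alpha-1)/(4\alpha)$. Assume that
\[
\nu_{\Sigma_n}([0,\lambda])\le C_0\lambda^\alpha\quad\text{for all }\lambda>0 .
\]
Then there is $C=C(C_0,\alpha,\theta)$, independent of $n$, such that every injective $F$ with $\delta(F)\le1$ satisfies
\[
\NL(F)\le C\,\delta(F)^\theta .
\]

(ii) Let $\alpha\in(0,1/2)$. Assume that $\nu_{\Sigma_n}$ converges weakly to a measure $\nu_\Sigma$ that is not concentrated at zero, and that
\[
\nu_\Sigma([0,\lambda])\ge\lambda^\alpha\quad\text{for all small }\lambda>0 .
\]
Then there are injective maps $F_n$, with Lipschitz constants at most $1+o(1)$, such that
\[
\lim_{n\to\infty}\delta(F_n)=0,\qquad\liminf_{n\to\infty}\NL(F_n)>0 .
\]
\end{theorem}

\begin{remark}
(i) We do not decide the case $\alpha=1/2$. It contains the Marchenko--Pastur law \cite{MP} for square matrices, which describes white noise after one square Gaussian weight matrix.

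(ii) We do not claim that the maps $F_n$ have the form \eqref{rec}. They are obtained from networks with orthogonal weights in which each neuron computes $t$ or $|t|$. These networks have $\delta=0$ and lose only $o(n)$ of information in the sense of Remark \ref{r:main} (iii): take $q=e^{-c}$, with the cost $c$ defined below.
\end{remark}

The proof needs some terminology. A \emph{fold} with unit normal $v$ is the map $z\mapsto z+(|\ell|-\ell)v$, where $\ell=\langle v,z\rangle$ is its \emph{argument}. A \emph{folding map} $\Phi$ is a composition of $N$ folds. It preserves the norm. We denote its successive arguments by $\ell_1(z),\dots,\ell_N(z)$. A \emph{guess} is a family of signs $\gamma_1(y),\dots,\gamma_N(y)$ depending only on the signs of the coordinates of $y$, with $\sgn0=1$. Given $\tau\in(0,1/2]$, its \emph{cost} is
\[
c(z)=\sum_{k=1}^N\log\frac1{q_k(z)},\qquad
q_k(z)=\begin{cases}1-\tau&\text{if }\gamma_k(\Phi(z))=\sgn\ell_k(z),\\ \tau&\text{otherwise.}\end{cases}
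\]

\begin{proof}[Proof of Theorem \ref{t:thr}]
(i) Integration by parts gives
\[
\int\log\Big(1+\frac{\sigma^2}\lambda\Big)\nu_{\Sigma_n}(d\lambda)
=\int_0^\infty\frac{\sigma^2\nu_{\Sigma_n}([0,\lambda])}{\lambda(\lambda+\sigma^2)}\,d\lambda\le C\sigma^{2\alpha}.
\]
Theorem \ref{t:cov} with $\sigma=\delta^{1/(4\alpha)}$ yields $\NL\le C\delta^{(1-1/p)/2-1/(4\alpha)}$. It remains to take $p$ large. If $\delta=0$, let $\sigma\to0$ instead.

\smallskip
(ii) We may assume $\Sigma_n=\mathrm{diag}(s_i^2)$. Choose $\varepsilon>0$ with $2\alpha(1+\varepsilon)<1-4\varepsilon$, and $s_*>0$ with $\nu_\Sigma((s_*^2,1])>0$. Let $h_k$ be the sequence of Lemma \ref{l:casc}, with $h_0$ small in terms of $\alpha,\varepsilon,s_*,\nu_\Sigma$. Fix $\eta>0$ and take $K,m,\tau$ from that lemma.

For large $n$ and each $k<K$, the number of indices with $s_i<h_k^{1+\varepsilon}$ is at least
\[
\tfrac12nh_k^{2\alpha(1+\varepsilon)}\ge n\sum_{j\ge k}h_j^{1-4\varepsilon}.
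\]
More than $2nh_0$ other indices have $s_i>s_*$. Filling the classes in the order $k=K-1,\dots,0$, we can therefore select $\lfloor n/m\rfloor$ disjoint blocks of coordinates as in Lemma \ref{l:casc}. The roots have $s_i>s_*$, and the registers of class $k$ have $s_i<h_k^{1+\varepsilon}$. At least one coordinate, say $x_n$, is unused.

Shift each register of class $k$ by an independent uniform variable on $[h_k/4,3h_k/4]$, and let $z$ be the resulting vector of selected coordinates. Apply Lemma \ref{l:casc} in each block. We get a random folding map $\Phi$ with $N=O(n)$ folds and a guess with $\E c(z)\le\eta n$.

Given $\Phi$, each $\ell_k(z)$ and each coordinate of $\Phi(z)$ agrees at every point with one of $O(1)$ linear forms of norm 1 on a single block. The coordinates of $z$ are independent, with densities bounded uniformly in $n$. So the set $\mathcal B$ of Lemma \ref{l:lift} has probability $O(nr)$.

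Take $r=n^{-3}$. Let $F$ act as the map $\widehat\Phi$ of Lemma \ref{l:lift} on $(z,x_n)$, and as the identity on the other coordinates. Then $F$ is injective and $(1+O(n^{-2}))$-Lipschitz, and \eqref{logdet} gives $\E\Lambda(J)\le2\eta n+O(\log n)$. This expectation includes the shifts and $\Phi$. For large $n$ we can fix them so that $\delta(F)\le3\eta$.

We have $\Phi_i(z)\ge|X_i|$ for every root $i$, and $|\Phi(z)|=|z|$. Hence
\[
\E\sum_{\text{roots}}(\Phi_i-|X_i|)^2\le\E\sum_{\text{roots}}(\Phi_i^2-X_i^2)
\le\E\sum_{\text{registers}}z_j^2\le2n\sum_kh_k^2\le4nh_0^2 .
\]
There are at least $nh_0/4$ roots. For each of them the squared distance from $|X_i|$ to the affine functions of $X$ is $(1-2/\pi)s_i^2\ge s_*^2/3$. On the selected coordinates $F$ differs from $\Phi$ by at most $Nr$. Therefore
\[
\sqrt{\NL(F)}\ge s_*\sqrt{h_0/12}-2h_0-o(1).
\]
For small $h_0$ the limit of the right side is positive, and it does not depend on $\eta$. Letting $\eta\to0$ slowly with $n$ completes the proof.
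\end{proof}

\section{Auxiliary Results}

We begin with white noise. For a Lipschitz map $G$ of a standard Gaussian vector, let $G=\sum_{k\ge0}G_k$ be its expansion into Hermite polynomials of degree $k$, and put $g_k=\E|G_k|^2$. Recall that $G_1(\xi)=(\E\nabla G)\xi$ and
\begin{equation}\label{herm}
\Var G=\sum_{k\ge1}g_k,\qquad\E|\nabla G|^2=\sum_{k\ge1}kg_k,\qquad\Var\nabla G=\sum_{k\ge2}kg_k .
\end{equation}

\begin{lemma}\label{l:gauss}
Let $G:\R^n\to\R^n$ be Lipschitz and injective, with $w=\E\Lambda(\nabla G(\xi))<\infty$. Then $\sum_{k\ge2}g_k\le w$ and $\Var\nabla G\le2w$. If $\overline\nu$ is the mean NCM of $\nabla G\nabla G^T$, then also $k\sum_{j>k}g_j\le(\chi(\overline\nu)-1)\Var G$ for every $k\ge1$.
\end{lemma}

\begin{proof}
We may assume $\E G=0$. By injectivity and the area formula,
\begin{equation}\label{area}
(2\pi)^{-n/2}\int e^{-|G(x)|^2/2}\,|\det\nabla G(x)|\,dx\le1 .
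\end{equation}
The left side equals $\E\{e^{(|\xi|^2-|G|^2)/2}|\det\nabla G|\}$. Jensen's inequality gives
\begin{equation}\label{jen}
2\,\E\log|\det\nabla G|\le\Var G-n .
\end{equation}
Thus $w\ge\E|\nabla G|^2-\Var G=\sum_{k\ge2}(k-1)g_k$, and the first two bounds follow from \eqref{herm}. Now apply \eqref{jen} to $(n/\Var G)^{1/2}G$. We get $\Var G\ge n\exp\int\log\lambda\,d\overline\nu$. Hence $\E|\nabla G|^2\le\chi\Var G$, that is, $\sum_{j\ge2}(j-1)g_j\le(\chi-1)\Var G$.
\end{proof}

We next list some facts on tensors with three indices, each taking at most $n$ values. Let $[T]$ be the largest Hilbert--Schmidt norm of a matrix obtained by contracting $T$ with a unit vector in one of its indices. This norm is invariant under permutations of the indices. If a matrix $P$ acts in one index, then
\begin{equation}\label{tens}
[PT]\le\|P\|\,[T],\qquad|PT|\le|P|\,[T],\qquad|T|\le\sqrt n\,[T].
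\end{equation}
Let $\|\cdot\|_p$ be the Schatten norm, $2\le p<\infty$. The noncommutative Khintchine inequality (\cite{LP}, \cite[Section 9.8]{Pi}) states that, for real matrices $T_k$ and independent standard Gaussian $\xi_k$,
\[
\Big(\E\Big\|\sum_k\xi_kT_k\Big\|_p^p\Big)^{1/p}\le C_p\max\Big\{\Big\|\Big(\sum_kT_kT_k^T\Big)^{1/2}\Big\|_p,\ \Big\|\Big(\sum_kT_k^TT_k\Big)^{1/2}\Big\|_p\Big\}.
\]
If the $T_k$ are the slices of $T$, both sums on the right have operator norm at most $[T]^2$. Thus
\begin{equation}\label{khin}
\Big(\E\Big\|\sum_k\xi_kT_k\Big\|_p^p\Big)^{1/p}\le C_p\,n^{1/p}[T].
\end{equation}

Passing from a small scale $\sigma$ to scale 1 by the Poincar\'e inequality, as in Theorem \ref{t:main}, costs a factor $\sigma^{-2}$. The next result reduces it to $\sigma^{-1}$. This gain is what gives the exponent $1/2$.

\begin{theorem}\label{t:cov}
Let $X$ be centred Gaussian with covariance $0<\Sigma\le1$, and let $F$ be injective with $\delta=\delta(F)\le1$. For $\sigma\in(0,1]$ put
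\[
\mu=\delta+\int\log(1+\sigma^2/\lambda)\,\nu_\Sigma(d\lambda).
\]
Then for every $p\ge2$ there is $C_p$, depending only on $p$, such that
\[
\NL(F)\le C_p\,\Theta,\qquad\Theta:=\sigma^{-1}\big(\mu^{1-1/p}+\sqrt\delta\,\big).
\]
\end{theorem}

\begin{proof}
By \eqref{polar}, $\E|J|^2\le4n$, and so $\NL\le4$ by the Gaussian Poincar\'e inequality. We may therefore assume $\mu\le1$. We also take $\Sigma=\mathrm{diag}(s_i^2)$.

\smallskip
\emph{Step 1: rigidity on the scale $\sigma$.} Let $I=\{i:s_i>\sigma\}$. Its complement has at most $2n\mu$ elements. Write $X=Y+Z$, where $Z_i=\min(s_i,\sigma)\xi_i$ and $Y=a\zeta\in\R^I$. Here $\xi,\zeta$ are independent standard Gaussian vectors, and $a$ is diagonal with $a_i=(s_i^2-\sigma^2)^{1/2}\in(0,1]$. Denote by $J_I,U_I$ the matrices formed by the columns of $J,U$ with indices in $I$. For $y\in\R^I$ put
\[
f(y)=\E_\xi F(y+Z),\qquad u(y)=\E_\xi U_I(y+Z).
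\]
Then $\|u\|\le1$, $\nabla f=\E_\xi J_I$, and $\partial_k\nabla f=\sigma^{-1}\E_\xi\{\xi_kJ_I\}$ for $k\in I$.

The map $G(\xi)=\sigma^{-1}F(y+Z)$ is injective, and
\[
\Lambda(\nabla G)\le\Lambda(J)+\sum_{i\notin I}\log(\sigma^2/s_i^2).
\]
Lemma \ref{l:gauss} gives $\E|J_I-\nabla f|^2\le2n\mu$. Here and below $f,u$ are evaluated at $Y$. By Bessel's inequality and \eqref{polar},
\begin{equation}\label{st1}
\E|\nabla^2f|^2\le2n\mu/\sigma^2,\qquad\E|U_I-u|^2\le6n\mu,\qquad\E|\nabla f-u|^2\le n\delta .
\end{equation}

\smallskip
\emph{Step 2: the second derivative is weakly small.} Let $\Psi(y)=(\Psi_{kj})_{k,j\in I}$, with $\Psi_{kj}\in\R^n$, be a measurable tensor field such that $[\Psi]\le1$. We claim that
\begin{equation}\label{st2}
|\E\langle\nabla^2f,\Psi\rangle|\le C_p\,n\Theta .
\end{equation}
Split $\Psi_{kj}=uu^T\Psi_{kj}+(1-uu^T)\Psi_{kj}$. Since $0\le1-uu^T\le1$,
\[
\E|1-uu^T|^2\le n-\E|u|^2=n-|I|+\E|U_I-u|^2\le8n\mu .
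\]
By \eqref{tens} and \eqref{st1}, the second part contributes at most $4n\mu/\sigma$.

Let $u_i$ be the columns of $u$, and put $\Gamma_{kji}=\langle\partial_k\partial_jf,u_i\rangle$. The first part contributes the pairing of $\Gamma$ with $u^T\Psi$, and $[u^T\Psi]\le1$. Put $S_{kji}=\Gamma_{kji}+\Gamma_{kij}$. As $\Gamma$ is symmetric in its first two indices,
\[
2\Gamma_{kji}=S_{kji}+S_{jki}-S_{ikj}.
\]
So it suffices to bound $\E\langle S,T\rangle$ for an arbitrary field $T(y)$ with $[T]\le1$.

The $k$th slice of $S$ is $\sigma^{-1}\E_\xi\{\xi_k(J_I^Tu+u^TJ_I)\}$. Put $R=J_I-U_I$ and $Q=(U_I-u)^T(U_I-u)$. Since $U_I^TU_I=1$,
\[
J_I^Tu+u^TJ_I=1+u^Tu+R^Tu+u^TR-Q .
\]
The first two terms do not depend on $\xi$. Hence, with $T(\xi)=\sum_k\xi_kT_k$,
\[
\sigma\,\E\langle S,T\rangle=\E\langle R^Tu+u^TR-Q,\ T(\xi)\rangle .
\]
We have $\E|T(\xi)|^2\le n$, so the terms with $R$ give at most $2n\sqrt\delta$. Further, $0\le Q\le4$ and $\E\Tr Q\le6n\mu$. H\"older's inequality and \eqref{khin}, applied conditionally on $Y$, give
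\[
|\E\langle Q,T(\xi)\rangle|\le\big(\E\Tr Q^{p/(p-1)}\big)^{1-1/p}C_p\,n^{1/p}\le24\,C_p\,n\mu^{1-1/p}.
\]
This proves \eqref{st2}.

\smallskip
\emph{Step 3: the choice of the test field.} Let $g(\zeta)=f(a\zeta)$, and let $g_k$ be the squared norms of its Hermite components. For $0<\rho<1$ put $b=(1-\rho^2)^{-1/2}$ and $\zeta_\rho=\rho\zeta+b^{-1}\zeta'$, where $\zeta'$ is an independent copy of $\zeta$. Let $H(\zeta)=\E_{\zeta'}\nabla^2g(\zeta_\rho)$. Mehler's formula gives
\begin{equation}\label{meh}
\E\langle\nabla^2g,H\rangle=\sum_{k\ge2}k(k-1)\rho^{k-2}g_k .
\end{equation}
Integrating by parts, $H_{kj}=b\,\E_{\zeta'}\{\zeta_k'a_j\partial_jf(a\zeta_\rho)\}$. Define
\[
V_{kj}=b\,\E_{\zeta'}\{\zeta_k'a_ju_j(a\zeta_\rho)\},\qquad V'_{kj}=V_{jk}.
\]
Bessel's inequality and \eqref{st1} give $\E|H-V|^2\le b^2n\delta$. As $\|ua\|\le1$, Bessel's inequality also shows that contracting $V$ with a unit vector, in the index $j$ or in the vector index, gives a matrix of Hilbert--Schmidt norm at most $b$.

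To control the index $k$ we use the symmetry $H_{kj}=H_{jk}$. Regard $V$ and $V'$ as matrices with rows labelled by $k$, so that $\|V'\|\le b$. Let $P$ project onto the left singular vectors of $V$ with singular values greater than $2b$. Then $|PV'|^2\le b^2\operatorname{rank}P\le|PV|^2/4$. Consequently
\[
|PV|\le2|V-V'|\le4|V-H| .
\]
Thus $\widetilde V=(1-P)V$ satisfies $[\widetilde V]\le2b$ and $|H-\widetilde V|\le5|H-V|$.

Apply \eqref{st2} to $\Psi_{kj}=a_ka_j\widetilde V_{kj}/(2b)$, and bound the contribution of $H-\widetilde V$ by the Schwarz inequality and \eqref{st1}. We find that \eqref{meh} is at most
\[
2bC_p\,n\Theta+5bn\sqrt{2\mu\delta}/\sigma\le C_p'\,bn\Theta .
\]
Integration over $\rho\in(0,1)$ gives $\sum_{k\ge2}kg_k\le(\pi/2)C_p'\,n\Theta$.

\smallskip
\emph{Step 4: conclusion.} Let $A=\E\nabla f$, so that $|A|^2\le4n$. We have
\[
F(X)-\E f-AX_I=\big(F(X)-f(Y)\big)+\big(f(Y)-\E f-AY\big)-\sigma A\xi_I .
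\]
The middle term has mean square $\sum_{k\ge2}g_k$. The other two have mean square at most $4n\sigma^2$, the first by the Poincar\'e inequality in $\xi$. Finally, $\sigma^2\le2\log(1+\sigma^2)\le2\mu\le2\Theta$.
\end{proof}

The next lemma constructs a folding map almost all of whose lost signs can be read from its output.

\begin{lemma}\label{l:casc}
For every $\varepsilon\in(0,1/4)$ there is $\omega\in(0,\varepsilon]$ such that, for all sufficiently small $h_0>0$, the sequence $h_{k+1}=h_k^{1+\omega}$ has the following property. For each $\eta>0$ there are integers $K$ and $m\ge1/h_0$, and $\tau\in(0,1/2]$, for which the statement below holds.

Consider a block of coordinates consisting of $\lfloor mh_0\rfloor$ \emph{roots} and, for $0\le k<K$, of $R_k=\lfloor mh_k^{1-4\varepsilon}\rfloor$ \emph{registers of class $k$}. Let $z$ be any random vector with independent coordinates in which each register of class $k$ is the sum of a uniform variable on $[h_k/4,3h_k/4]$ and an independent centred Gaussian variable of standard deviation at most $h_k^{1+\varepsilon}$. Then there are a random folding map $\Phi$ with at most $2^Km$ folds and a guess, jointly independent of $z$, such that
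\[
\Phi_i(z)\ge|z_i|\ \text{ identically for every root } i,\qquad\E c(z)\le\eta m .
\]
\end{lemma}

\begin{proof}
Choose $D=2^d$ with $\varepsilon D\ge8$. Then choose $\omega\in(0,\varepsilon]$ with
\begin{equation}\label{om}
(1-4\varepsilon)(1+\omega)^{d+1}\le1-3\varepsilon .
\end{equation}
Put $h_k=h_0^{(1+\omega)^k}$ for all $k\ge-1$. For given $C,c>0$, the inequalities $C^{k+2}h_k^c\le1$ hold for all $k\ge-1$ once $h_0$ is small. We use this for finitely many pairs $C,c$ that depend only on $\varepsilon$. In particular, $h_{k+1}\le h_k/3$.

Fix $K>d$ and let $m\to\infty$. The phrase ``with high probability'' (w.h.p.) and the symbol $o(m)$, understood in probability, refer to this limit. They are uniform in the law of $z$.

\smallskip
\emph{Step 1: the map.} Attach to each root a binary tree of depth $K$. There are $N_k=2^k\lfloor mh_0\rfloor$ nodes of depth $k$ in total. Each node $w$ of depth $k<K$ chooses a register $j(w)$ of class $k$, uniformly and independently of everything else. Its children are denoted by $w\pm$. Define
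\[
v_w=e_i\ \text{ for the root }i,\qquad v_{w\pm}=(v_w\pm e_{j(w)})/\sqrt2 .
\]
These are unit vectors, because $v_w$ involves only registers of classes less than $k$. To \emph{execute} a leaf $w$, apply the fold with normal $v_w$. To execute any other node $w$, execute $w+$ and then $w-$. The map $\Phi$ executes the roots one after another.

Let $\ell_w,\ell_w'$ be the components of the current vector along $v_w$ before and after the execution of $w$. Let $t_w,t_w'$ be the corresponding values of the register $j(w)$. The execution of one child changes the vector only in directions orthogonal to the normal of the other. Therefore
\begin{equation}\label{gate}
\ell_{w\pm}=\frac{\ell_w\pm t_w}{\sqrt2},\qquad
\ell_w'=\frac{\ell_{w+}'+\ell_{w-}'}{\sqrt2},\qquad
t_w'=\frac{\ell_{w+}'-\ell_{w-}'}{\sqrt2}.
\end{equation}
Induction from the leaves gives $\ell_w'\ge|\ell_w|$. This proves $\Phi_i(z)\ge|z_i|$. Note also that a register changes only during the execution of a node that has chosen it.

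\smallskip
\emph{Step 2: regular and clean nodes.} Call every leaf \emph{regular}. Call a node of depth $k<K$ regular if $|t_w|\le h_k$ and both its children are regular. A regular node of depth $k$ is \emph{clean} if $|\ell_w|>2h_k$. We claim the following, where the statements on registers and children concern $k<K$.

(a) If $w$ is regular, then $\ell_w'\le\max(|\ell_w|,2h_k)$ and $|t_w'|\le h_k$.

(b) If $w$ is clean, then its children are clean, $\sgn\ell_{w\pm}=\sgn\ell_w$, and $t_w'=t_w\sgn\ell_w$.

For leaves there is nothing to prove. Assume (a) for the children of a regular node $w$, and omit the index $w$. As $2\sqrt2h_{k+1}\le h_k$,
\[
|\ell\pm t|\le\sqrt2\,\ell'_\pm\le\max(|\ell\pm t|,h_k).
\]
By \eqref{gate}, $|t'|\le\max(|t|,h_k/2)\le h_k$. Also,
\[
\ell'\le\tfrac12\big(\max(|\ell+t|,h_k)+\max(|\ell-t|,h_k)\big).
\]
The right side is even and convex in $\ell$, and equals $|\ell|$ for $|\ell|\ge2h_k$. This gives (a). If $|\ell|>2h_k$, then $\ell\pm t$ have the sign of $\ell$ and $|\ell_\pm|>2h_{k+1}$. Then $\ell_\pm'=|\ell_\pm|$, and (b) follows.

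\smallskip
\emph{Step 3: almost all nodes are clean.} Given $z$, reveal each $j(w)$ when the execution of $w$ begins. Suppose that every node $w$ of depth $k$ has a set $S_w$ of registers of class $k$ that is determined before $j(w)$ is revealed. Then
\begin{equation}\label{mart}
\#\{w:j(w)\in S_w\}=\sum_w|S_w|/R_k+o(m),
\end{equation}
because the difference is a sum of $N_k$ martingale differences bounded by 1.

Let $P_k$ and $B_k$ be the numbers of nodes of depth $k$ that are not regular and not clean, respectively. Let $Q_k$ be the number of registers of class $k$ whose initial value is outside $(0,h_k]$. The Gaussian tail bound and Chebyshev's inequality give
\[
Q_k\le m\pi_k+o(m),\qquad\pi_k=2\exp(-h_k^{-2\varepsilon}/32).
\]

First let $S_w$ consist of the registers whose current modulus exceeds $h_k$. By (a), such a register is either counted by $Q_k$ or has been used by a node with an irregular child. Thus $|S_w|\le Q_k+P_{k+1}$, and
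\[
P_k\le P_{k+1}+(N_k/R_k)(Q_k+P_{k+1})+o(m)\le h_k^{-1}(m\pi_k+P_{k+1})+o(m).
\]
We have $P_K=0$ and $h_0\cdots h_j\ge h_j^{1+1/\omega}$. For small $h_0$ we also have $\pi_jh_j^{-1-1/\omega}\le h_j^2/2$. Iterating, we obtain w.h.p.
\begin{equation}\label{irr}
P_k\le mh_k^2,\qquad Q_k\le mh_k^2 .
\end{equation}

Next let $S_w$ be empty if $|\ell_w|>2h_k$. Otherwise let it consist of the registers whose current modulus is within $3h_{k+1}$ of $|\ell_w|$. At most $B_k$ of these sets are nonempty. If a regular node $w$ has a child that is not clean, then $j(w)\in S_w$, by (b) and \eqref{gate}.

The initial moduli of the registers of class $k$ are independent, with densities at most $4/h_k$. Apply Chebyshev's inequality to a finite grid of intervals of length $6h_{k+1}$. It shows that w.h.p.\ every subinterval of $[-h_k,3h_k]$ of that length contains at most $50R_kh_{k+1}/h_k$ initial moduli. By (b), at most $B_k$ registers have had their modulus changed. Hence \eqref{mart} gives
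\[
B_{k+1}\le2P_k+2B_k\big(50h_{k+1}/h_k+B_k/R_k\big)+o(m).
\]
We have $B_0\le N_0\le mh_0$. If $B_k\le110^kmh_k$, then
\[
B_k/R_k\le2\cdot110^kh_k^{4\varepsilon}\le h_k^\omega=h_{k+1}/h_k .
\]
Since $P_k\le mh_{k+1}$, it follows that $B_{k+1}\le110^{k+1}mh_{k+1}$ w.h.p. In particular, w.h.p.
\begin{equation}\label{dirty}
B_k\le mh_k^{1-\varepsilon},\qquad0\le k\le K .
\end{equation}

\smallskip
\emph{Step 4: the registers form a code.} In this step and the next, $|\cdot|$ is the Hamming weight. Let $\beta^k\in\mathbb F_2^{N_k}$ mark the nodes of depth $k$ with $\ell_w<0$. For $k+d<K$, let $y^k$ mark the negative registers of class $k+d$ in $\Phi(z)$. Let $H_k$ be the matrix over $\mathbb F_2$ whose column $w$ is the sum of the vectors $e_{j(w')}$ over the $D$ descendants $w'$ of $w$ of depth $k+d$.

By (b), the vectors $y^k$ and $H_k\beta^k$ agree at every register that is initially positive and is used only by descendants of clean nodes of depth $k$. So \eqref{irr} and \eqref{dirty} give
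\begin{equation}\label{syn}
|y^k-H_k\beta^k|\le Q_{k+d}+DB_k\le2Dmh_k^{1-\varepsilon}.
\end{equation}
We claim that w.h.p.
\begin{equation}\label{exp}
|H_kx|\ge|x|\quad\text{whenever}\quad|x|\le\rho_k:=mh_{k-1}^{1-2\varepsilon}.
\end{equation}
A set of $s$ columns involves $Ds$ independent choices of registers. If at most $Ds/4$ of them repeat an earlier choice, then at least $Ds/2\ge s$ registers are chosen exactly once. By a union bound, \eqref{exp} fails with probability at most
\[
\sum_{1\le s\le\rho_k}\Big(\frac{eN_k}s\,2^D\Big(\frac{Ds}{R_{k+d}}\Big)^{D/4}\Big)^s .
\]
By \eqref{om}, $R_{k+d}\ge mh_{k-1}^{1-3\varepsilon}/2$. The base of the $s$th power increases with $s$. At $s=\rho_k$ it is at most $C_D2^kh_{k-1}^{\varepsilon D/4-1}\le1/2$. For fixed $s$ it tends to zero as $m\to\infty$. So the sum tends to zero, which proves the claim.

\smallskip
\emph{Step 5: the guess.} Suppose that we have an estimate of $\beta^k$ with at most $\rho_k/2$ errors. For $k=0$ the zero vector will do, since $N_0\le\rho_0/2$. In the ball of radius $\rho_k/2$ about the estimate, choose $\widehat\beta^k$ minimizing $|y^k-H_k\widehat\beta^k|$. By \eqref{syn} and \eqref{exp},
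\[
|\widehat\beta^k-\beta^k|\le4Dmh_k^{1-\varepsilon}.
\]
Give each child the bit assigned to its parent. By (b) and \eqref{dirty}, this is an estimate of $\beta^{k+1}$ with at most $10Dmh_k^{1-\varepsilon}\le\rho_{k+1}/2$ errors.

Continue up to $k=K-1-d$, and then give each leaf the bit assigned to its ancestor of that depth. The procedure uses only the choices $j(w)$ and the signs of the coordinates of $\Phi(z)$, so it defines a guess. W.h.p.\ it makes at most $\tau m$ errors, where
\[
\tau=10D^2h_{K-1-d}^{1-\varepsilon}.
\]
For large $m$ the expected number of errors is then at most $2\tau m$. Since $-\log(1-\tau)\le2\tau$,
\[
\E c(z)\le2\tau m\big(2^K+\log(1/\tau)\big).
\]
As $K\to\infty$, the number $\tau$ decays doubly exponentially. So the right side is at most $\eta m$ if we take first $K$ and then $m$ large.
\end{proof}

The last lemma makes a folding map injective by compressing one extra coordinate. The logarithm of the compression is essentially the cost of the guess.

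\begin{lemma}\label{l:lift}
Let $\Phi$ be a folding map of $\R^{n'}$ with $N\ge1$ folds, equipped with a guess and a number $\tau\in(0,1/2]$. For $0<r\le1/2$, let $\mathcal B$ be the set of $z$ for which some $|\ell_k(z)|$ or some $|\Phi_j(z)|$ is at most $r$.

There is an injective $(1+Cr)^N$-Lipschitz map $\widehat\Phi$ of $\R^{n'}\times\R$ into itself whose first component is within $Nr$ of $\Phi(z)$, and equals $\Phi(z)$ for $z\notin\mathcal B$. Almost everywhere,
\begin{equation}\label{logdet}
-\log|\det\nabla\widehat\Phi(z,x)|\le c(z)+\frac{x^2}2+C\log\frac1r+C\,\mathbf 1_{\mathcal B}(z)\,N^2\log\frac1{\tau r}.
\end{equation}
Here $C$ is an absolute constant.
\end{lemma}

\begin{proof}
First replace $x$ by $u_0=r^2(1+\mathsf G(x))/4$, where $\mathsf G$ is the standard Gaussian distribution function. This accounts for the second and third terms in \eqref{logdet}. We now lift each fold to a map of $\R^{n'}\times(0,r^2)$ into itself.

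For $z'\in\R^{n'}$ let $y$ be its image under the folds $k+1,\dots,N$, and put
\[
p_k(z')=\tfrac12+(\tfrac12-\tau)\,\gamma_k(y)\min\big(1,\min_j|y_j|/r\big).
\]
This function takes values in $[\tau,1-\tau]$. It is piecewise affine and $r^{-1}$-Lipschitz, since the last factor vanishes wherever $\gamma_k$ jumps. Let $v$ be the normal of the $k$th fold and $\ell=\langle v,z\rangle$. Define $(z,u)\mapsto(z',u')$ by
\[
\ell'=\max\big(|\ell|,r(1-u)\big),\qquad z'=z+(\ell'-\ell)v,\qquad u'=(1-p)r^2+qu\ell/\ell' .
\]
Here $p=p_k(z')$, while $q=p$ for $\ell\ge0$ and $q=1-p$ for $\ell<0$. The map is continuous and piecewise smooth, and
\begin{equation}\label{edge}
\min(u',r^2-u')\ge\tau(r^2-u).
\end{equation}

The map is injective. Indeed, $(z',u')$ determines $\ell'$ and $p$, then the sign of $\ell$, and then the product $s=u\ell$. For fixed $s$ the function $\ell'=\max(|s|/u,r(1-u))$ is strictly decreasing in $u$. So $u$, $\ell$ and $z$ are determined.

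As $u<r^2$ and $p_k$ is $r^{-1}$-Lipschitz, the derivative is within $Cr$, in operator norm, of a block diagonal contraction. For $|\ell|>r(1-u)$ the blocks are an orthogonal matrix and $\pm q$, and the determinant of the derivative has modulus $q$. For $|\ell|<r(1-u)$ the blocks are $1-vv^T$ and $q\ell/\ell'$. In this region $z'$ does not depend on $\ell$, so the determinant has modulus
\[
|\partial_u\ell'|\,|\partial_\ell u'|=qu/(1-u)\ge\tau u .
\]

Let $\widehat\Phi$ be the composition of all these maps. The Lipschitz bound follows. Each $z'$ is within $r$ of the image of $z$ under the original fold, and folds are 1-Lipschitz. This gives the error bound $Nr$.

If $z\notin\mathcal B$, the first component follows the original folds exactly, and the $k$th determinant has modulus $q_k(z)$. This gives the term $c(z)$. For any $z$, \eqref{edge} shows that the extra coordinate is at least $\tau^kr^2/4$ after $k$ steps. Hence each of the $N$ determinants has modulus at least $\tau^Nr^2/4$, which gives the last term in \eqref{logdet}.
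\end{proof}

\end{document}
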